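\documentclass[a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[shortlabels]{enumitem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\PR}{\mathcal{P}_2(\R)}
\newcommand{\tL}{\widetilde\Lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Greedy algorithms with bounded weights\\ in one-dimensional Wasserstein space}
\author{Claude}
\date{Autonomous unpublished manuscript}

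\begin{document}
\begin{abstract}
Dusson, Marcati and Penka proved that greedy approximation in the one-dimensional Wasserstein space inherits the decay of the barycentric $N$-width if arbitrary signed weights are allowed, and that this fails for classical barycenters. We determine how large the weights need to be. The algebraic rate $N^{-\alpha}$ already holds for weights of Euclidean norm at most one. For weights in the unit ball of $\ell^p$, $1\le p\le2$, we find the worst-case error up to constants independent of $p$ and $N$. It has order $N^{-2\alpha(1-1/p)}$ for fixed $p>1$, and order $(\log N)^{-\alpha}$ for classical barycenters. For widths of order $\exp(-cN^\alpha)$, we prove a bound that depends on the size of the weights and is sharp at both ends: the best exponent for bounded weights is $\alpha/(\alpha+1)$, and the constant $c/(\alpha+1)$ for unrestricted weights is optimal.
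\end{abstract}
\maketitle

\section{Introduction}
A reduced basis method approximates a compact set by linear combinations of a few of its elements, usually chosen greedily. In Hilbert spaces, the greedy error inherits algebraic and exponential decay from the Kolmogorov widths \cite{BCD,DPW}. For transport problems, linear combinations can be replaced by Wasserstein barycenters \cite{ELMV}. The weights are then taken from the simplex or from its affine hull,
\[
\Lambda_N=\Big\{\lambda\in[0,1]^{N+1}:\sum_i\lambda_i=1\Big\},\qquad
\tL_N=\Big\{\lambda\in\R^{N+1}:\sum_i\lambda_i=1\Big\}.
\]

Let $d_N$ be the barycentric width of a compact set $\cT\subset\PR$, and let $\sigma_N$ be the error of a weak greedy sequence (see Section~\ref{sec:3}). The main theorem of Dusson, Marcati and Penka \cite[Th.~4.1]{DMP} states that, for weights in $\tL_N$,
\begin{align}
d_N\le C_1(N+1)^{-\alpha}\ \ \forall N&\implies\sigma_N=O(N^{-\alpha}),\label{eq:alg}\\
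d_N\le C_1e^{-c_1(N+1)^\alpha}\ \ \forall N&\implies\sigma_N=O(e^{-c_2N^\alpha})\quad\text{for all }c_2<\frac{c_1}{\alpha+1}.\label{eq:exp}
\end{align}
For weights in $\Lambda_N$, they show that no algebraic rate is guaranteed \cite[Prop.~4.9]{DMP}.

These results give no control on the size of the weights, and hence none on the amplification of errors in the selected measures. We therefore consider
\[
\Lambda_N^p(R)=\{\lambda\in\tL_N:|\lambda|_p\le R\},\qquad\Lambda_N^p=\Lambda_N^p(1),\qquad 1\le p\le2,\quad 1\le R\le\infty .
\]
Here $\Lambda_N^1$ is the simplex, $\Lambda_N^2$ is its circumscribed ball, and $\Lambda_N^p(\infty)=\tL_N$.

\subsection{A motivating example}
The introductory counterexample of \cite{DMP} is a family of Gaussians that forms a disk in the coordinates mean and standard deviation. No finite subfamily generates it with classical weights. Now take the vertices $z_0,z_1,z_2$ of an inscribed equilateral triangle. The map $\lambda\mapsto\sum\lambda_iz_i$ is a similarity from $\tL_2$ onto the plane, so it sends $\Lambda_2^2$ onto the disk. A slight enlargement of the simplex thus removes the obstruction. We show that the same enlargement restores the algebraic rate for every compact set.

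\subsection{Main contributions}
Let $p'$ be the conjugate exponent of $p$, and put
\[
\kappa_p(N)=1+p'\big((N+1)^{2/p'}-1\big)\quad(1<p\le2),\qquad\kappa_1(N)=1+2\log(N+1).
\]
This function is continuous in $p$, and $\kappa_2(N)=2N+1$. We prove the following.
\begin{enumerate}[(i)]
\item Under the hypothesis of \eqref{eq:alg}, every weak greedy sequence whose weight sets contain $\Lambda_N^p$ satisfies $\sigma_N\le C\kappa_p(N)^{-\alpha}$, with $C$ independent of $p$ and $N$. In particular, \eqref{eq:alg} remains true when $\tL_N$ is replaced by the ball $\Lambda_N^2$, or by anything in between. This follows from an inequality valid for arbitrary width sequences (Theorem~\ref{thm:main}).
\item One compact set attains this bound for all $p$ and $N$ (Proposition~\ref{prop:alg}). So $p=2$ is the threshold for the full rate, and the exact worst-case rate of classical barycenters is $(\log N)^{-\alpha}$.
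\item In the exponential case, we bound $\sigma_N$ for weights in $\Lambda_N^2(R)$. The bound gives $\exp(-cN^{\alpha/(\alpha+1)})$ for fixed $R$, and gives \eqref{eq:exp} for an explicit finite $R$ depending on $N$ (Theorem~\ref{thm:exp}).
\item Neither the exponent $\alpha/(\alpha+1)$ for fixed $R>1$ nor the constant $c_1/(\alpha+1)$ in \eqref{eq:exp} can be improved (Proposition~\ref{prop:exp}). The examples of \cite{DMP} show only that the exponent $\alpha$ is optimal.
\end{enumerate}

Recent work in Hilbert spaces sharpens greedy rates \cite{Gi} and compares optimally chosen snapshots with the widths \cite{NU}, in both cases with unrestricted coefficients. Bounded coefficients appear in the theory of volumetric spanners \cite{HK}. In particular, Bhaskara, Mahabadi and Vakilian \cite{BMV} span any finite subset of $\R^n$ with $O(n^{p'/2})$ of its points and coefficients in the unit ball of $\ell^p$, and they show that this is nearly optimal. Their points come from a local search in fixed dimension. Here the points are imposed by the greedy rule, and only the widths are controlled.

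Our proofs use several known ideas. Lemma~\ref{lem:pot} is the elliptical potential argument, which also bounds the eluder dimension \cite{RV,HKLL}; the case $p=2$ of Theorem~\ref{thm:main} is close to such bounds. The tensor powers in Lemma~\ref{lem:tensor} follow Alon \cite{Al}, Barvinok \cite{Ba}, and Lata{\l}a and Nayar \cite{LN}. The case $p=1$ is an entropy estimate of Mityagin's type \cite{Mi}. To obtain a bound uniform in $p$ with no logarithmic loss, we combine these with a Gaussian compression of the small scales. The construction for (iv) builds on the quadratic selector of \cite[Prop.~4.10]{DMP}.

\subsection{Structure of the paper and notation}
Section~\ref{sec:2} collects properties of signed barycenters, and Section~\ref{sec:3} defines the widths and the greedy scheme. Section~\ref{sec:4} contains the results and their proofs, apart from one construction given in Appendix~\ref{app}. We write $\|\cdot\|$ for Hilbert norms, $|\cdot|_p$ for $\ell^p$ norms, $P_Z$ for the projection onto a closed convex set $Z$, and $\log_+=\max(\log,0)$.

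\section{Signed barycenters}\label{sec:2}
Let $\Q(I)$ be the cone of nondecreasing functions in $L^2(I)$, and let $\Q=\Q(0,1)$. Quantile functions identify $\PR$ isometrically with $\Q$, and from now on we regard $\cT$ as a subset of $\Q$. For $\lambda\in\tL_N$, the signed barycenter of $q_0,\dots,q_N\in\Q$ is the minimizer of $\sum\lambda_i\|q-q_i\|^2$ over $q\in\Q$. It equals
\[
P_\Q\Big(\sum_i\lambda_iq_i\Big),
\]
see \cite[Cor.~2.4]{DMP}. The map $P_\Q$ is nonexpansive. So if each $q_i$ is known up to an error $\eta$ and $\lambda\in\Lambda_N^p$, then the barycenter is known up to $(N+1)^{1/p'}\eta$. We also recall that $P_{\Q(I)}h$ is the derivative of the greatest convex minorant of a primitive of $h$ \cite[Th.~3.1]{NS}.

For the lower bounds we need to localize the projection. Call $t\in(0,1)$ an \emph{$s$-barrier} for $(f,h)$ if, for some $\ell>0$, both functions are constant on each of $(t-\ell,t)$ and $(t,t+\ell)$, and $f$ jumps up by at least $s\sqrt{2/\ell}$ at $t$.

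\begin{lemma}\label{lem:loc}
Let $h\in L^2(0,1)$, $g=P_\Q h$ and $f\in\Q$.
\begin{enumerate}[(i)]
\item If $h$ is constant on an interval, then so is $g$.
\item If both endpoints of an interval $I$ are $s$-barriers for $(f,h)$ and $\|f-g\|<s$, then $g|_I=P_{\Q(I)}(h|_I)$.
\item If the projections of $h$ on the intervals of a finite partition together form a nondecreasing function, then this function is $g$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Replacing $g$ by its mean on the interval preserves monotonicity and does not increase the distance to $h$.

(ii) By (i), $g$ is constant on each side of a barrier. If it had no jump there, we would have $\|f-g\|\ge s$. So $g$ jumps at both endpoints of $I$. For bounded $v\in\Q(I)$ and small $\tau>0$, we can therefore replace $g|_I$ by $(1-\tau)g+\tau v$ without leaving $\Q$. Hence $\int_I(h-g)(v-g)\le0$, and by density this holds for all $v\in\Q(I)$.

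(iii) The function is the projection of $h$ onto a convex set that contains $\Q$.
\end{proof}

\section{$N$-widths and greedy schemes}\label{sec:3}
Throughout, $\cT\subset\Q$ is compact and nonempty. We use the width with classical barycenters from \cite{DMP},
\[
d_N=\inf_{g_0,\dots,g_N\in\Q}\ \max_{f\in\cT}\ \dist\big(f,\conv\{g_0,\dots,g_N\}\big),
\]
which is nonincreasing and tends to zero. In the greedy scheme we allow general weight sets.

\begin{definition}
Let $\Lambda_N\subset\Theta_N\subset\tL_N$ and $\Theta_N\times\{0\}\subset\Theta_{N+1}$ for all $N\ge0$. Given $q_0,q_1,\ldots\in\cT$, put
\[
E_N(f)=\inf_{\lambda\in\Theta_N}\Big\|f-P_\Q\Big(\sum_{i=0}^N\lambda_iq_i\Big)\Big\|,\qquad\sigma_N=\max_{f\in\cT}E_N(f).
\]
The sequence is \emph{weak greedy} with constant $\gamma\in(0,1]$ if $E_N(q_{N+1})\ge\gamma\sigma_N$ for all $N$.
\end{definition}

Since $\sigma_N$ is nonincreasing and $P_\Q$ is nonexpansive, a weak greedy sequence satisfies
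\begin{equation}\label{eq:sep}
\Big\|q_j-\sum_{i<j}\lambda_iq_i\Big\|\ge\gamma\sigma_N\qquad\text{for all }1\le j\le N+1,\ \lambda\in\Theta_{j-1}.
\end{equation}
Our upper bounds use no other property of the sequence.

\section{Comparison of rates of convergence}\label{sec:4}
\subsection{Weights in the unit ball of $\ell^p$}

\begin{theorem}[Greedy rate with bounded weights]\label{thm:main}
There is an absolute constant $A$ with the following property. Let $p\in[1,2]$, and suppose that $\Theta_j\supset\Lambda_j^p$ for $j\le N$. Then every weak greedy sequence with $\sigma_N>0$ satisfies
\begin{equation}\label{eq:main}
\kappa_p(N)\le A\sum_{k\ge0}\log_+\frac{A\,d_k}{\gamma\,\sigma_N}.
\end{equation}
In particular, if $\alpha>0$ and $d_k\le C_1(k+1)^{-\alpha}$ for all $k\ge0$, then
\begin{equation}\label{eq:rate}
\sigma_N\le\frac{A(A\alpha)^\alpha}{\gamma}\,C_1\,\kappa_p(N)^{-\alpha}.
\end{equation}
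\end{theorem}

\subsubsection{Proof of Theorem~\ref{thm:main}}
Fix $N$ with $\eps=\gamma\sigma_N>0$. For $0\le i\le N+1$ and $k\ge0$, set
\[
x_i=\frac{q_i-q_0}{\eps},\qquad X=\operatorname{span}\{x_0,\dots,x_{N+1}\},\qquad v_i=(1,x_i)\in\R\oplus X,\qquad a_k=\frac{d_k}{\eps}.
\]
As in \cite{DMP}, there are subspaces $W_k\subset X$ with
\begin{equation}\label{eq:Wk}
\dim W_k\le k,\qquad\max_i\dist(x_i,W_k)\le2a_k .
\end{equation}
Indeed, if $\cT$ lies within $d$ of the convex hull of $k+1$ points, then $\cT-q_0$ lies within $2d$ of the span of their differences. Project this span onto $X$, let $d\downarrow d_k$, and use that $X$ has finite dimension. By \eqref{eq:sep}, the $x_i$ are $1$-separated. In particular $2a_0\ge1$.

We need four lemmas. The first is the dual form of \eqref{eq:sep}.

\begin{lemma}\label{lem:dual}
Let $1\le R<\infty$ and $\Theta_j\supset\Lambda_j^p(R)$ for $j\le N$. Then there are $w_1,\dots,w_{N+1}\in\R\oplus X$ with
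\[
\ip{w_j}{v_j}=1,\qquad\|w_j\|\le1,\qquad\big|(\ip{w_j}{v_i})_{0\le i<j}\big|_{p'}\le1/R .
\]
\end{lemma}
\begin{proof}
Consider the convex set of all $\sum_{i<j}\lambda_iv_i+(0,y)$ with $\lambda\in\R^j$, $|\lambda|_p\le R$, $y\in X$ and $\|y\|<1$. It contains the open unit ball, because $v_0=(1,0)$. It does not contain $v_j$: the first coordinate would force $\sum\lambda_i=1$, contradicting \eqref{eq:sep}. By separation, some functional $w_j$ equals $1$ at $v_j$ and is at most $1$ on this set. Both bounds follow.
\end{proof}

The next two lemmas concern arbitrary vectors in a Euclidean space.

\begin{lemma}\label{lem:pot}
Let $\rho>0$. Suppose that $\ip{w_j}{v_j}\ge1$, $\|w_j\|\le1$ and $\rho\sum_{1\le i<j}\ip{w_j}{v_i}^2\le1$ for $1\le j\le M$. Then
\[
\det\Big(I+\rho\sum_{j=1}^Mv_jv_j^*\Big)\ge(1+\rho/2)^M .
\]
\end{lemma}
\begin{proof}
Let $S_j=I+\rho\sum_{1\le i\le j}v_iv_i^*$. Then $\ip{w_j}{S_{j-1}w_j}\le2$, so $\ip{v_j}{S_{j-1}^{-1}v_j}\ge1/2$ by Cauchy--Schwarz. Now use $\det S_j=(1+\rho\ip{v_j}{S_{j-1}^{-1}v_j})\det S_{j-1}$.
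\end{proof}

\begin{lemma}\label{lem:tensor}
Let $2\le r<\infty$, and let $D\ge I$ be a symmetric operator on $\R^d$ with $\log\det D\le4d$. Suppose that, for $1\le j\le M$,
\[
\ip{w_j}{v_j}\ge1,\qquad\|w_j\|\le1,\qquad\|D^{-1}v_j\|\le1,\qquad\sum_{1\le i<j}|\ip{w_j}{v_i}|^r\le3^r .
\]
Then $rM^{2/r}\le A_1(d+r)$, where $A_1=5300$.
\end{lemma}
\begin{proof}
Let $k=\lfloor r/2\rfloor$. We work in the space of symmetric $k$-tensors, which has dimension $\Delta=\binom{d+k-1}{k}$. By H\"older's inequality,
\[
\sum_{1\le i<j}\ip{w_j^{\otimes k}}{v_i^{\otimes k}}^2\le9^kM^{1-2k/r}=:1/\rho,\qquad\rho\le1 .
\]
So by Lemma~\ref{lem:pot}, $S=I+\rho\sum_jv_j^{\otimes k}(v_j^{\otimes k})^*$ satisfies $\log\det S\ge\rho M/3$.

Let $D_k\ge I$ be the restriction of $D^{\otimes k}$ to symmetric tensors. Its eigenvalues are the monomials of degree $k$ in those of $D$, so $\log\det D_k=(k\Delta/d)\log\det D\le4k\Delta$. Moreover $\operatorname{tr}(D_k^{-1}SD_k^{-1})\le\Delta+\rho M$. With $t=\rho M/\Delta$, the arithmetic--geometric mean inequality gives
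\[
t/3\le\Delta^{-1}\log\det S\le8k+\log(1+t)\le8k+1+t/6 .
\]
Hence $t\le54k$, and so
\[
M^{2k/r}\le54k\,9^k\Delta\le\big(54\cdot9e\,(d+k)/k\big)^k .
\]
Take $k$th roots and use $k\le r\le4k$.
\end{proof}

We return to the greedy points. The last lemma places their large scales in an ellipsoid of controlled volume.

\begin{lemma}\label{lem:ell}
Let $0<\delta\le1/4$ and $\Gamma=\sum_{k\ge0}\log_+(2ea_k/\delta)$, so that $1\le\Gamma<\infty$. There are a subspace $W\subset X$ and a symmetric operator $D\ge I$ on $W$ such that, for all $i$,
\[
\dim W\le4\Gamma,\qquad\log\det D\le7\Gamma,\qquad\|D^{-1}P_Wx_i\|\le1,\qquad\|x_i-P_Wx_i\|\le\delta .
\]
\end{lemma}
\begin{proof}
Let $n=2^L$ be the least power of two with $2a_{n-1}\le\delta$. Then $L\ge1$, and each $k<n/2$ contributes at least $1$ to $\Gamma$. So $n\le2\Gamma$.

Put $U_\ell=\sum_{i=0}^{\ell}W_{2^i-1}$ and $W=U_L$. Then $\|x_i-P_Wx_i\|\le\delta$ by \eqref{eq:Wk}. The space $W$ is the orthogonal sum of the spaces $Z_\ell=U_{\ell+1}\ominus U_\ell$, $0\le\ell<L$, and
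\[
\dim Z_\ell\le2^{\ell+1},\qquad\|P_{Z_\ell}x_i\|\le2a_{2^\ell-1}.
\]
Thus $\dim W\le2n\le4\Gamma$. Let $D$ act on $Z_\ell$ as multiplication by $2^{(L-\ell)/2}\max(1,2a_{2^\ell-1})$. Then $\|D^{-1}P_Wx_i\|^2\le\sum_{\ell<L}2^{\ell-L}\le1$. Since $(a_k)$ is nonincreasing,
\[
\log\det D\le\sum_{\ell<L}2^{\ell}(L-\ell)\log2+\sum_{\ell<L}2^{\ell+1}\log_+(2a_{2^\ell-1})
\le2n\log2+4\sum_{k\ge0}\log_+(2a_k)\le7\Gamma.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use the following consequence of Bernstein's inequality \cite[Th.~2.8.1]{Ve}. There is an absolute constant $A_0\ge1$ such that, if $G$ is a matrix with $m\ge r\ge2$ rows and independent $\mathcal N(0,1/m)$ entries, then
\begin{equation}\label{eq:JL}
\big(\E|\ip{Gu}{Gv}-\ip uv|^r\big)^{1/r}\le A_0\sqrt{r/m}\,\|u\|\|v\| .
\end{equation}
Fix $\delta=\min\{1/(16A_0^2),1/(16A_1)\}$ and take $\Gamma,W,D$ from Lemma~\ref{lem:ell}. It suffices to bound $\kappa_p(N)$ by an absolute multiple of $\Gamma$. Put $r=p'$ and $T=(N+2)^{2/r}$, with $T=1$ if $p=1$.

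\emph{Case 1: $T\le1/\delta$.} The points $P_Wx_i$ are $1/2$-separated and lie in $D(B_W)$, where $B_W$ is the unit ball of $W$. The open balls of radius $1/4$ around them are disjoint and lie in $\frac54D(B_W)$. Comparing volumes, we get $N+2\le5^{\dim W}\det D$, so $\log(N+2)\le14\Gamma$. Since $T-1\le T\log T$,
\[
\kappa_p(N)\le1+2T\log(N+2)\le(1+28/\delta)\Gamma .
\]

\emph{Case 2: $T>1/\delta$.} Take $w_j$ from Lemma~\ref{lem:dual} with $R=1$. Decompose each $v\in\R\oplus X$ as $v'+v''$, with $v'\in\R\oplus W$ and $v''\in X\ominus W$. Let $G:X\ominus W\to\R^m$ be Gaussian as above, with
\[
m=\lceil\delta rT+7\Gamma\rceil\ge r .
\]
Write $\hat v=(v',Gv'')$ and $\xi_{ji}=\ip{\hat w_j}{\hat v_i}-\ip{w_j}{v_i}$. Since $\|w_j''\|\le1$ and $\|v_i''\|\le\delta$, inequality \eqref{eq:JL} gives
\[
\E\sum_{i=0}^{N+1}|\xi_{ji}|^r\le(N+2)\big(A_0\sqrt{\delta/T}\big)^r=(A_0\sqrt\delta)^r\le4^{-r}.
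\]
Call $j$ \emph{good} if $|(\xi_{ji})_i|_r\le1/2$, $\|\hat w_j\|\le3$ and $\|Gv_j''\|\le1$. By Markov's inequality, these conditions fail with probability at most $1/4$, $1/9$ and $1/16$, respectively. Hence some $G$ has $M\ge(N+1)/2\ge(N+2)/4$ good indices.

Consider the vectors $\hat w_j/3$ and $6\hat v_j$ for good $j$, in their original order. They lie in $\R\oplus W\oplus\R^m$, whose dimension is $d=1+\dim W+m\ge7\Gamma$. They satisfy the hypotheses of Lemma~\ref{lem:tensor} with the operator $\hat D=12(1\oplus D\oplus I)$. Indeed, the diagonal inner products are at least $2(1-\frac12)$, and the $\ell^r$ norms over earlier indices are at most $2(1+\frac12)$. Moreover $\|6\hat D^{-1}\hat v_j\|\le\sqrt3/2$ and $\log\det\hat D\le d\log12+7\Gamma\le4d$. As $r\le\delta rT$, the lemma yields
\[
rT/4\le rM^{2/r}\le A_1(d+r)\le A_1(13\Gamma+2\delta rT)\le13A_1\Gamma+rT/8 .
\]
Therefore $\kappa_p(N)\le rT\le104A_1\Gamma$. This proves \eqref{eq:main}.

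Finally, let $d_k\le C_1(k+1)^{-\alpha}$ and $a=(AC_1/\eps)^{1/\alpha}$. The sum in \eqref{eq:main} is at most $\alpha\int_0^a\log(a/t)\,dt=\alpha a$, which gives \eqref{eq:rate}.
\end{proof}

\subsubsection{Sharpness of the algebraic rate}
The following lower bound holds for every selection of points, greedy or not.

\begin{proposition}\label{prop:alg}
For every $\alpha>0$ there are $c>0$ and a compact set $\cT\subset\Q$ with $d_N\le(N+1)^{-\alpha}$ for all $N$, such that
\[
\max_{f\in\cT}\ \inf_{\lambda\in\Lambda_N^p(R)}\Big\|f-P_\Q\Big(\sum_{j=0}^N\lambda_jq_j\Big)\Big\|\ge c\,\big(R^2\kappa_p(N)\big)^{-\alpha}
\]
for all $p\in[1,2]$, $R\in[1,\infty)$, $N\ge0$ and $q_0,\dots,q_N\in\cT$.
\end{proposition}
\begin{proof}
Let $t_i=1-2^{-i}$. For $i\ge1$, put
\[
e_i=2^{i/2}\mathbf 1_{(t_{i-1},t_i)},\qquad y_i=2^{i/2}\mathbf 1_{(t_i,1)},\qquad\omega_i=i^{-\alpha-1/2}.
\]
The $e_i$ are orthonormal, and the $y_i$ are the step functions used in \cite{DMP}. Let $c_i=3\omega_i+i^{-\alpha}$ if $i$ is a power of two, and $c_i=3\omega_i$ otherwise. Since $(c_i)\in\ell^2$ and $\ip{y_i}{y_k}=2^{-|i-k|/2}$, the series $q_*=\sum c_iy_i$ converges in $L^2$. Define the compact set
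\[
\cT=\Big\{q_*+\sum_{i\ge1}b_ie_i:\ |b_i|\le\omega_i\Big\}.
\]
Each of its elements jumps by at least $2^{i/2}(c_i-3\omega_i)\ge0$ at $t_i$, so $\cT\subset\Q$.

\emph{Widths.} The functions $\sum_{i\le N}(c_iy_i+b_ie_i)$ are nondecreasing, jump only at $t_1,\dots,t_N$, and are bounded by some $K_N$. They therefore lie in the convex hull of the $N+2$ functions $K_N(2\cdot\mathbf 1_{(t,1)}-1)$, $t\in\{t_0,\dots,t_N,1\}$. Adding $\sum_{i>N}c_iy_i\in\Q$ to these vertices shows that $d_{N+1}^2\le\sum_{i>N}\omega_i^2$. Hence $d_N\le C_\alpha(N+1)^{-\alpha}$. We remove the factor $C_\alpha$ at the end by rescaling $\cT$.

\emph{Lower bound.} Let $n$ be a power of two, and put $I=(t_n,t_{2n})$, $V=\operatorname{span}\{e_{n+1},\dots,e_{2n}\}$ and $\eps=(2n)^{-\alpha}/4$. Suppose that the error in the statement is less than $\eps$. Both endpoints of $I$ are $2\eps$-barriers for $(f,\sum\lambda_jq_j)$, for any $f\in\cT$. By Lemma~\ref{lem:loc}, the set $\cT|_I$ then lies within $\eps$ of $P_{\Q(I)}(Z)\subset V$, where
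\[
Z=\Big\{q_*|_I+\sum_j\lambda_jz_j:\lambda\in\Lambda_N^p(R)\Big\},\qquad z_j=(q_j-q_*)|_I,\qquad\|z_j\|\le n^{-\alpha}.
\]
For $Y\subset V$, let $\mathfrak g(Y)=\E\sup_{y\in Y}\ip Gy$, where $G$ is a standard Gaussian vector in $V$. By the Sudakov--Fernique inequality \cite[Th.~7.2.11]{Ve}, nonexpansive maps do not increase $\mathfrak g$. Consequently
\[
2\eps\sqrt n\le\sqrt{2/\pi}\sum_{i=n+1}^{2n}\omega_i=\mathfrak g(\cT|_I)\le\eps\sqrt n+\mathfrak g(Z).
\]
For finite $s\in[2,p']$, the H\"older and Jensen inequalities give
\[
\mathfrak g(Z)\le R\,\E\big|(\ip G{z_j})_j\big|_s\le R\,n^{-\alpha}\sqrt s\,(N+1)^{1/s}.
\]
Choose $s=\min\{p',2+2\log(N+1)\}$. Since $\kappa_p(N)\ge1+2\log(N+1)$, either value of $s$ gives $s(N+1)^{2/s}\le6\kappa_p(N)$. We conclude that $n\le96\cdot4^\alpha R^2\kappa_p(N)$. For the least power of two exceeding this number, the error is therefore at least $(2n)^{-\alpha}/4$.
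\end{proof}

\begin{remark}
One can also restrict the total negative mass of the weights. Let $\Theta_N=\Lambda_N^1((N+1)^\theta)$ with $0<\theta\le1/2$. This set contains $\Lambda_N^p$ for $p'=1/\theta$, so \eqref{eq:rate} gives $\sigma_N=O(N^{-2\alpha\theta})$. Proposition~\ref{prop:alg} with $p=1$ gives the lower bound $cN^{-2\alpha\theta}(\log N)^{-\alpha}$. Thus negative mass of order $\sqrt N$ suffices for the full rate, and no smaller power of $N$ does.
\end{remark}

\subsection{Exponential rates and the size of the weights}

\begin{theorem}[Exponential greedy rate]\label{thm:exp}
Let $\alpha,c_1>0$ and $d_k\le C_1\exp(-c_1(k+1)^\alpha)$ for all $k\ge0$. Let $1\le R<\infty$, and suppose that $\Theta_j\supset\Lambda_j^2(R)$ for $j\le N$. If $m\in\N$ satisfies
\begin{equation}\label{eq:m}
2c_1\Big(\frac{\alpha m}{\alpha+1}+1\Big)m^\alpha+m+2\le(N+1)\log(1+R^2/2),
\end{equation}
then every weak greedy sequence satisfies
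\[
\sigma_N\le2\gamma^{-1}C_1R\sqrt{N+1}\,\exp(-c_1m^\alpha).
\]
\end{theorem}

For fixed $R$, we can take $m$ of order $N^{1/(\alpha+1)}$ and obtain
\begin{equation}\label{eq:bdd}
\sigma_N\le C_2\exp(-c_2N^{\alpha/(\alpha+1)}).
\end{equation}
At the other end, \eqref{eq:m} holds for $m=N+1$ and $R=7\exp\big(c_1(\frac\alpha{\alpha+1}+\frac1m)m^\alpha\big)$. This gives $\sigma_N\le\exp\big(-(\frac{c_1}{\alpha+1}-o(1))N^\alpha\big)$, which is \eqref{eq:exp}.

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
Suppose that the bound fails, and keep the notation of the proof of Theorem~\ref{thm:main}. Put $b_k=\exp(2c_1(m^\alpha-k^\alpha))$. Then $4R^2(N+1)a_{k-1}^2\le b_k$ for $k\ge1$.

Let $\tau_1\ge\tau_2\ge\cdots$ be the eigenvalues of $R^2\sum_{j=1}^{N+1}v_jv_j^*$. The space $\R\oplus W_{k-1}$ has dimension at most $k$, so \eqref{eq:Wk} and the Eckart--Young theorem give $\sum_{i>k}\tau_i\le b_k$ for $k\ge1$. Also $\|v_j\|^2\le8a_0^2$, so $\tau_1\le2b_0$. Lemmas~\ref{lem:dual} and~\ref{lem:pot}, with $p=2$ and $\rho=R^2$, now yield
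\begin{align*}
(N+1)\log(1+R^2/2)&\le\sum_i\log(1+\tau_i)\le\log(3b_0)+\sum_{k=1}^{m-1}\log(2b_k)+1\\
&<m+2+2c_1\sum_{k=0}^{m}(m^\alpha-k^\alpha).
\end{align*}
Since $\sum_{k\le m}k^\alpha\ge m^{\alpha+1}/(\alpha+1)$, this contradicts \eqref{eq:m}.
\end{proof}

\subsubsection{Sharpness of the exponential rates}
The next proposition is proved in Appendix~\ref{app}.

\begin{proposition}\label{prop:exp}
Let $\alpha,c_1>0$, $R\in(1,\infty]$ and $\Theta_N=\Lambda_N^2(R)$. There are a compact set $\cT\subset\Q$ with $d_N\le\exp(-c_1(N+1)^\alpha)$ for all $N$, and a greedy sequence with $\gamma=1$, such that along an infinite sequence of indices $N$,
\[
\sigma_N\ge
\begin{cases}
\exp\big(-(\frac{c_1}{\alpha+1}+o(1))N^\alpha\big)&\text{if }R=\infty,\\[2pt]
\exp\big(-CN^{\alpha/(\alpha+1)}\big)&\text{if }R<\infty.
\end{cases}
\]
Here $C$ depends only on $\alpha,c_1,R$. Hence \eqref{eq:exp} fails for every $c_2>c_1/(\alpha+1)$, and the exponent in \eqref{eq:bdd} is optimal.
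\end{proposition}

\begin{remark}
The linear greedy algorithm in a Hilbert space, with $\gamma=1$, has error at most $2^{N+1}/\sqrt3$ times the Kolmogorov $N$-width \cite[Th.~4.4]{BCD}. For $\alpha>1$ it therefore admits every $c_2<c_1$. In this range, the loss of the factor $\alpha+1$ in Wasserstein space is caused by the projection $P_\Q$.
\end{remark}

\section{Conclusion}
For algebraic rates, the unrestricted weights of \cite{DMP} can be replaced by the ball circumscribed about the simplex. Between this ball and the simplex, the worst-case error has order exactly $\kappa_p(N)^{-\alpha}$. Exponential rates are more sensitive: bounded weights lower the exponent, and even unrestricted weights lose the factor $\alpha+1$. We have not determined the best exponential rates for $p<2$, and we have not optimized the constant $A$. Measures on $\R^d$ with $d>1$ are not covered.

\appendix
\section{Families with a prescribed greedy order}\label{app}
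We prove Proposition~\ref{prop:exp}. The idea is to add four auxiliary points to a given finite sequence. Their projected combinations approximate all points of the sequence almost equally well, and the small remaining differences dictate the greedy order.

Fix $R\in(1,\infty]$. Let $2\le n\le M$ and $\eps>0$. Let $x_0=0$ and $x_1,\dots,x_M\in\R^n$ have norm at most $\rho$, and assume that
\begin{equation}\label{eq:indep}
\Big\|x_j-\sum_{1\le i<j}\lambda_ix_i\Big\|\ge5\eps\qquad\text{for }1\le j\le M\text{ and all real }\lambda_i\text{ with }|\lambda_i|\le R .
\end{equation}
In particular $\rho\ge5\eps$. We first work in the cone $\cC=\Q(0,n+1)\times[0,\infty)^4\times[0,\infty)$.

\begin{lemma}\label{lem:block}
There are $B\ge2\rho$ and a list $T_0,H_0,\dots,H_3,T_1,\dots,T_M$ of points of $\cC$, all within $81B$ of $T_0$, with the following properties.
\begin{enumerate}[(i)]
\item Each term $f\ne T_0$ has a level $\eta\in[\eps/2,27B]$ such that:
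\begin{enumerate}[(a)]
\item $\|f-P_\cC h\|\ge\eta$ for every affine combination $h$ of the predecessors of $f$ whose weights, apart from that of $T_0$, have modulus at most $R$;
\item every term after $f$ is within $\eta$ of $P_\cC h$ for some such $h$, whose weights have $\ell^1$ norm at most $R$ and which satisfies $\|P_\cC h-T_0\|\le B$.
\end{enumerate}
\item For every subspace $U\subset\R^n$, there are $\dim U+2$ points of $\cC$, within $2nB$ of $T_0$, whose convex hull is within $\dist(x_j,U)$ of $T_j$ for each $j$.
\item If $R=\infty$, then $B=2\rho$. Otherwise $B\le C_RM^{C}\rho^3/\eps^2$, with $C$ absolute.
\end{enumerate}
The first components of all these points are constant on $(0,\frac12)$ and on $(n+\frac12,n+1)$, and that of $T_0$ is bounded by $2n^2B$.
\end{lemma}

\begin{proof}
Identify $\R^n$ isometrically with the mean-zero functions on $(0,n+1)$ that are constant between consecutive integers. Let $b(t)=3n\rho\lfloor t\rfloor$, so that $b+x$ is nondecreasing for $x\in\R^n$ with $\|x\|\le2n\rho$. Put
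\[
\eps_j=\eps\Big(1-\frac j{2M}\Big),\qquad T_j=(b+x_j,\,0,\,\eps_j),\qquad0\le j\le M .
\]
For (ii), take a regular simplex in $U$, centered at $0$, with inradius $2\rho$; its vertices $x$ have norm at most $2n\rho$. The points $(b+x,0,0)$ together with $(b,0,2\eps)$ have a convex hull that contains every $(b+P_Ux_j,0,\eps_j)$.

\emph{Step 1: a selector.} Let $\zeta=\eps^2/(50M^5\rho^2)$. Call the points $k+i\zeta$, with $1\le k\le n$ and $0\le i\le M$, \emph{knots}. Define $f_j$ by moving each jump of $b+x_j$ from $k$ to $k+j\zeta$, and then adding a constant to restore the integral. Each jump is at most $5n\rho$, so for $j\ge1$,
\begin{equation}\label{eq:fj}
\|f_j-b-x_j\|^2\le25M^4\rho^2\zeta=\frac{\eps^2}{2M}\le\eps_{j-1}^2-\eps_j^2 .
\end{equation}
Let $F_j$ be the primitive of $f_j$ vanishing at $0$, and let $\Xi=\max_{i,j}\|F_i-F_j\|_\infty$. Let $Y_j$ be the continuous piecewise affine function with breakpoints at the knots that agrees with $F_0$ at $0$ and $n+1$ and satisfies
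\[
Y_j(k+i\zeta)=F_i(k+i\zeta)+\Xi\,(i-j)^2 .
\]
Then $Y_j\ge F_j$, with equality at both endpoints and at all breakpoints of $F_j$. So $F_j$ is the greatest convex minorant of $Y_j$. Expanding the square, we obtain step functions $a_1,a_2,a_3$, independent of $j$, with
\begin{equation}\label{eq:sel}
P_{\Q(0,n+1)}(b+a_1+ja_2+j^2a_3)=f_j .
\end{equation}
Let $a_0$ vanish near $0$ and jump at each knot by the sum of the absolute jumps of $a_1,a_2,a_3$. Then $a_0$ and all $a_0-a_l$ are nondecreasing. There are at most $2M^2$ knots, they are $\zeta$-separated, and $\Xi\le4\rho\sqrt{n+1}$. Hence
\[
S:=\eps+\sum_{l=0}^3\|a_l\|\le CM^C\rho/\zeta .
\]

\emph{Step 2: the auxiliary points.} Choose $K\ge1$ such that
\[
\eps(1+|\lambda|_1)\le K\Big\|x_j-\sum_{1\le i<j}\lambda_ix_i\Big\|
\]
for all $j$ and $\lambda$ in \eqref{eq:indep}. If $R<\infty$, we take $K=MR$. If $R=\infty$, such a $K$ exists because $x_1,\dots,x_M$ are then linearly independent. Put
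\[
\delta=\frac1{8KS},\qquad B=2\rho+\frac{8M^2}{\delta(R-1)},
\]
where the last term is zero for $R=\infty$. This gives (iii). For $z=(z_0,\dots,z_3)\in\R^4$, define
\[
\Psi(z)=\Big(\delta\Big(z_0a_0-\sum_{l=1}^3z_la_l\Big),\ z,\ \sum_{l=0}^3z_l\Big).
\]
With $e_0,\dots,e_3$ the standard basis of $\R^4$, set
\[
H_0=T_0+27B\,\Psi(e_0),\qquad H_l=T_0+3^{3-l}B\,\Psi(e_0+e_l)\quad(l=1,2,3).
\]
These points lie in $\cC$, and $\|H_l-T_0\|\le3^{4-l}B$. Also $\|T_j-T_0\|\le2\rho\le B$.

The level of $H_l$ is $3^{3-l}B$. Property (a) holds because the coordinate $z_l$ vanishes on all predecessors of $H_l$. Property (b) holds with $h=T_0$. We now show that $T_j$ has level $\eps_j$.

\emph{Step 3: property (b) for $T_j$.} For $i>j$, take $h=T_0+\Psi(z)$ with $z=-(0,1,i,i^2)/\delta$. This is an affine combination of $T_0,H_0,\dots,H_3$ whose weights have $\ell^1$ norm at most $1+8M^2/(\delta B)\le R$. By \eqref{eq:sel} and $1/\delta\ge\eps$, we have $P_\cC h=(f_i,0,0)$. By \eqref{eq:fj}, this point is within $\eps_{i-1}\le\eps_j$ of $T_i$. It is therefore within $\rho+2\eps\le B$ of $T_0$.

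\emph{Step 4: property (a) for $T_j$.} Write $h=T_0+\sum_{1\le i<j}\lambda_i(T_i-T_0)+\Psi(z)$, and suppose that $\|T_j-P_\cC h\|<\eps_j$. Then each $z_l<\eps$. Moreover the last coordinate of $h$ is positive, so $\sum z_l>-\eps(1+|\lambda|_1)$. With $u=\sum\lambda_ix_i-x_j$, it follows that
\[
\max_l|z_l|\le4\eps(1+|\lambda|_1)\le4K\|u\| .
\]
The first component of $h$ is thus $f+u+\pi$, where $f=b+x_j$ and $\|\pi\|\le\|u\|/2$. Its projection $g$ satisfies $\|g-f\|<\eps$.

Let $t=5\eps/\|u\|$, which is at most $1$ by \eqref{eq:indep}. Every point on the segment from a point to its projection has that same projection, so $g$ is the projection of $(1-t)g+t(f+u+\pi)$. The function $f+tu$ is nondecreasing, since $\|x_j+tu\|\le2\rho$. Nonexpansiveness gives
\[
\|g-f-tu\|\le\|(1-t)(g-f)+t\pi\|\le\tfrac72\eps .
\]
Hence $5\eps=\|tu\|\le\frac92\eps$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exp}]
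Write $\omega_k=\exp(-c_1(k+1)^\alpha)$. We use one list from Lemma~\ref{lem:block} for each $m\ge1$, with parameters $n_m,M_m,\eps^{(m)},B_m$. Let $N_m=\sum_{m'<m}(M_{m'}+4)$. We require that
\begin{gather}
81B_m\le\omega_{N_m+5},\qquad81B_m\le\tfrac12\min_{m'<m}\eps^{(m')},\qquad n_m^3B_m\le4^{-m},\label{eq:small}\\
\min_{\dim U\le k}\ \max_j\ \dist(x_j,U)\le\omega_{N_m+6+k}\quad\text{for all }k\ge0,\label{eq:wid}
\end{gather}
where the $x_j$ are the data of the $m$th list.

\emph{Choice of the data.} Suppose first that $R=\infty$. Let $M=n$, $\ell=\lceil\sqrt n\rceil$ and $s_i=\omega_{i+\ell}$ for $1\le i\le n$. By the geometric mean decomposition \cite{JHL}, there is a real upper triangular matrix with singular values $s_1,\dots,s_n$ whose diagonal entries all equal $(\prod s_i)^{1/n}=:5\eps$. Its columns $x_j$ satisfy \eqref{eq:indep}, with $\rho=s_1$. They lie within $s_{k+1}$ of the span of the first $k$ left singular vectors. Moreover
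\[
B=2s_1,\qquad\log\eps=-\Big(\frac{c_1}{\alpha+1}+o(1)\Big)n^\alpha .
\]

Suppose next that $R<\infty$. Let $L=\lceil n^\alpha\rceil$ and $M=nL$. List the vectors $5\eps(R+1)^ie_k$, for $0\le i<L$ and $1\le k\le n$, by increasing $i$. They satisfy \eqref{eq:indep}, because $(R+1)^i-R\sum_{0\le i'<i}(R+1)^{i'}=1$. With $\rho=5\eps(R+1)^L$, Lemma~\ref{lem:block}(iii) gives $B\le\eps\exp(C'n^\alpha)$ for some $C'=C'(\alpha,R)$. We choose $\eps=\omega_{2n}\exp(-C'n^\alpha)$, so that $\rho\le B\le\omega_{2n}$. In \eqref{eq:wid} we take $U=\{0\}$ for $k<n$ and $U=\R^n$ otherwise.

In both cases, once the earlier lists are fixed, \eqref{eq:small} and \eqref{eq:wid} hold for every sufficiently large $n=n_m$. We also take $n_m\ge N_m^2$.

\emph{Embedding into $\Q$.} Split $(0,n+13)$ into eight consecutive pieces of lengths $1,n+1,2,2,2,2,2,1$. Define a linear isometry $\iota:L^2(0,n+1)\times\R^5\to L^2(0,n+13)$ as follows. The first component is placed on the second piece. Each scalar coordinate $z$ becomes $-z/\sqrt2$ and $z/\sqrt2$ on the two halves of its own piece of length $2$. The two outer pieces carry zero. Under $\iota$, the map $P_\cC$ becomes the projection onto nondecreasing functions on each piece separately.

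Let $\chi$ be constant on each piece and jump by $J=1000n^2B$ at the seven junctions. For every point $y\in\cC$ occurring in Lemma~\ref{lem:block}, the function $\chi+\iota y$ is nondecreasing and jumps by at least $J/2$ at each junction. It is constant on half-unit intervals on both sides of each junction. The junctions are therefore $27B$-barriers for any term of the list, paired with any affine combination of terms.

Move $(0,n_m+13)$ onto $I_m=(1-2^{1-m},1-2^{-m})$ by the $L^2$-isometric dilation, which preserves barriers. Let $q_*$ equal the image of $\chi+\iota T_0$ on each $I_m$, with constants added so that there is no jump between consecutive intervals. Its oscillation on $I_m$ is $7J\sqrt{2^m(n_m+13)}$, which is summable by \eqref{eq:small}. Hence $q_*\in\Q$.

Let $\Phi_m(y)$ be $q_*$ plus the image of $\iota(y-T_0)$ on $I_m$. This is an affine isometry, and $\Phi_m(T_0)=q_*$. Let $\cT$ consist of $q_0=q_*$, followed by the images of $H_0,\dots,H_3,T_1,\dots,T_M$ for $m=1,2,\dots$, in this order. This sequence converges to $q_*$, so $\cT$ is compact.

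\emph{The sequence is greedy.} Consider a term $\Phi_m(f)$ of level $\eta$. On $I_m$, any admissible combination of its predecessors equals $\Phi_m(h)$ for some $h$ as in Lemma~\ref{lem:block}(i)(a). Suppose that its projection were at distance less than $\eta$ from $\Phi_m(f)$. By Lemma~\ref{lem:loc}(ii), the projection would equal $\Phi_m(P_\cC h)$ on the six inner pieces, contradicting (a). So the error of $\Phi_m(f)$ is at least $\eta$.

For $h$ as in (b), Lemma~\ref{lem:loc}(iii) gives $P_\Q\Phi_m(h)=\Phi_m(P_\cC h)$. So later terms of the same list have error at most $\eta$. Terms of later lists are within $\eps^{(m)}/2\le\eta$ of $q_*$ by \eqref{eq:small}, and earlier terms have error zero. Thus $\Phi_m(f)$ maximizes the error.

\emph{Widths.} Let $N_m\le N<N_{m+1}$. Take as vertices $q_*$ and the $N_m$ terms from earlier lists. By \eqref{eq:small}, all later lists are within $\omega_N$ of $q_*$, and so is the $m$th list if $N\le N_m+5$. If $N=N_m+6+k$ with $k\ge0$, add the images of $H_0,\dots,H_3$ and of the at most $k+2$ points from Lemma~\ref{lem:block}(ii). This makes at most $N+1$ vertices, and \eqref{eq:wid} gives $d_N\le\omega_N$.

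\emph{Errors.} For $N=N_{m+1}-1$, the next selected term is the last one of the $m$th list. So $\sigma_N\ge\eps^{(m)}/2$. If $R=\infty$, then $N=(1+o(1))n_m$. If $R<\infty$, then $N\ge n_m^{\alpha+1}$ and $\eps^{(m)}/2\ge\exp(-Cn_m^\alpha)$. These are the two claimed bounds.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Al} N. Alon, \emph{Problems and results in extremal combinatorics I}, Discrete Math. 273 (2003), 31--53.
\bibitem{Ba} A. Barvinok, \emph{Thrifty approximations of convex bodies by polytopes}, Int. Math. Res. Not. (2014), 4341--4356.
\bibitem{BMV} A. Bhaskara, S. Mahabadi, A. Vakilian, \emph{Tight bounds for volumetric spanners and applications}, arXiv:2310.00175.
\bibitem{BCD} P. Binev, A. Cohen, W. Dahmen, R. DeVore, G. Petrova, P. Wojtaszczyk, \emph{Convergence rates for greedy algorithms in reduced basis methods}, SIAM J. Math. Anal. 43 (2011), 1457--1472.
\bibitem{DPW} R. DeVore, G. Petrova, P. Wojtaszczyk, \emph{Greedy algorithms for reduced bases in Banach spaces}, Constr. Approx. 37 (2013), 455--466.
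\bibitem{DMP} G. Dusson, C. Marcati, M. Penka, \emph{On the convergence of greedy algorithms in one-dimensional Wasserstein space}, arXiv:2611.27086.
\bibitem{ELMV} V. Ehrlacher, D. Lombardi, O. Mula, F.-X. Vialard, \emph{Nonlinear model reduction on metric spaces. Application to one-dimensional conservative PDEs in Wasserstein spaces}, ESAIM Math. Model. Numer. Anal. 54 (2020), 2159--2197.
\bibitem{Gi} M. A. Gilles, \emph{Convergence rates for pivoted QR and LU}, arXiv:2607.26863.
\bibitem{HK} E. Hazan, Z. Karnin, \emph{Volumetric spanners: an efficient exploration basis for learning}, J. Mach. Learn. Res. 17 (2016).
\bibitem{HKLL} K. Huang, S. M. Kakade, J. D. Lee, Q. Lei, \emph{A short note on the relationship of information gain and eluder dimension}, arXiv:2107.02377.
\bibitem{JHL} Y. Jiang, W. W. Hager, J. Li, \emph{The geometric mean decomposition}, Linear Algebra Appl. 396 (2005), 373--384.
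\bibitem{LN} R. Lata{\l}a, P. Nayar, \emph{Hadamard products and moments of random vectors}, arXiv:1907.09812.
\bibitem{Mi} B. S. Mityagin, \emph{Approximate dimension and bases in nuclear spaces}, Russian Math. Surveys 16 (1961), no.~4, 59--127.
\bibitem{NS} L. Natile, G. Savar\'e, \emph{A Wasserstein approach to the one-dimensional sticky particle system}, SIAM J. Math. Anal. 41 (2009), 1340--1365.
\bibitem{NU} S. Neumayer, T. Ullrich, \emph{A sharp bound for sampling widths in the uniform norm}, arXiv:2609.15556.
\bibitem{RV} D. Russo, B. Van Roy, \emph{Eluder dimension and the sample complexity of optimistic exploration}, Adv. Neural Inf. Process. Syst. 26 (2013).
\bibitem{Ve} R. Vershynin, \emph{High-Dimensional Probability}, Cambridge University Press, 2018.
\end{thebibliography}
\end{document}
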